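# A restarted viscosity extragradient algorithm for quasimonotone variational inequalities: rates of strong convergence, optimal under an error bound and linear growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the viscosity solution of a quasimonotone variational inequality in a real Hilbert space can be approximated. The dual solution set is assumed nonempty. The operator is Lipschitz on bounded sets and quasimonotone, either on the whole space or on a convex superset of the feasible set whose interior meets it. We propose a restarted anchored extragradient algorithm that needs no Lipschitz constant, and we bound its error in norm by a modulus of the problem. The bound requires neither weak continuity nor a nonvanishing operator. It gives strong convergence whenever weak limits of feasible sequences along which the operator tends to zero are dual solutions.

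Suppose further that a residual error bound holds with a concave modulus $\omega$, and that the norm of the operator grows at least linearly with the distance to the dual solution set. Then the error after $m$ evaluations is $O(\sqrt{\omega(1/m)})$, even if the operator vanishes on that set. In infinite dimensions, no method has a better worst-case order, even for monotone operators. For slower, power-type growth we obtain explicit rates, whose optimality is left open.

**MSC:** 47H05; 47J20; 47J25; 65K15

**Keywords:** Variational inequality problem; Quasimonotone operator; Viscosity method; Rate of strong convergence; Error bound

## 1 Introduction

Let $\Psi$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $M$ be an $H$-valued operator whose domain contains $\Psi$. The problem $VI(\Psi,M)$ asks for $g\in\Psi$ with
$$\langle Mg,h-g\rangle\ge0,\quad\forall h\in\Psi.\tag{1.1}$$
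We write $S$ for its solution set and
$$S_D=\{g\in\Psi:\langle Mh,h-g\rangle\ge0,\ \forall h\in\Psi\}$$
for the dual solution set. The latter is closed and convex, and $S_D\subset S$ when $M$ is continuous. The natural residual of $x\in\Psi$ is
$$r(x)=\|x-P_\Psi(x-Mx)\|\le\|Mx\|.$$

Most projection methods for (1.1) descend from Korpelevich's extragradient method [10],
$$h_m=P_\Psi(g_m-\tau Mg_m),\qquad g_{m+1}=P_\Psi(g_m-\tau Mh_m).$$
For quasimonotone operators, projection methods were analysed by Ye and He [18], Liu and Yang [12], Alakoya et al. [1] and Wang et al. [17].

Ofem et al. [15] combined an inertial subgradient extragradient step with Moudafi's viscosity step [13] for a contraction $f$. Their Theorem 3.6 asserts strong convergence to the viscosity solution
$$g^*=P_{S_D}f(g^*)$$
when $S_D\neq\emptyset$ and $M$ is Lipschitz, quasimonotone, sequentially weakly continuous and nowhere zero. It gives no rate. We read that theorem with quasimonotonicity on $H$, as used in its proof. We also omit the positive lower bound on the viscosity weights, which conflicts with the requirement that they tend to zero.

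Rates are available in neighbouring settings. For monotone operators, the anchored extragradient method has residual $O(1/m)$; see Yoon and Ryu [19], Cai et al. [5], and Boţ and Chenchene [4], who also prove strong convergence. Samadi and Yousefian [16] and Cortild et al. [7] estimate gap functions for hierarchical problems with a monotone lower level. Barros et al. [2] obtain norm rates for Halpern iterations in best approximation problems under Hölder error bounds. We know of no published rate for $\|g_m-g^*\|$ in the setting of [15].

In this article we obtain such a rate for a new algorithm, under weaker assumptions on $M$ than those of [15]. The general estimate is Theorem 3.6. To describe one consequence, suppose that on a suitable ball
$$\operatorname{dist}(x,S_D)\le\kappa\,r(x)^\theta,\qquad\|Mx\|\ge\mu\operatorname{dist}(x,S_D)^\alpha,\qquad x\in\Psi,\tag{1.2}$$
where $\kappa,\mu>0$, $0<\theta\le1$ and $1\le\alpha\le1/\theta$. After $m$ evaluations of $M$, the error is then
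$$O\big(m^{-\theta/(2+2\theta(\alpha-1))}\big).$$
The algorithm does not use $\kappa,\mu,\theta$ or $\alpha$.

The first inequality in (1.2) implies the second with $\alpha=1/\theta$, which gives the exponent $\theta/(4-2\theta)$. For $\alpha=1$ the exponent is $\theta/2$, and we show that it is optimal in infinite dimensions. The growth condition with $\alpha=1$ holds for every operator admitted in [15], and also for many operators that vanish on $S_D$.

Section 2 collects the tools. Section 3 contains the algorithm, its analysis and the lower bound. Two applications are given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We write $P=P_\Psi$ and $t_+=\max\{t,0\}$. The normal cone at $x\in\Psi$ is $N_\Psi(x)=\{n:\langle n,h-x\rangle\le0,\ \forall h\in\Psi\}$.

**Definition 2.1**

(a) $M$ is *quasimonotone* on $U$ if $\langle Mh,g-h\rangle>0$ implies $\langle Mg,g-h\rangle\ge0$ for all $g,h\in U$.

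(b) A *modulus* is a concave nondecreasing function $\Omega$ on $[0,\infty)$ with $\Omega(t)\ge t$.

Every modulus satisfies
$$\Omega(\lambda t)\le\lambda\Omega(t),\quad\lambda\ge1.\tag{2.1}$$

**Lemma 2.2** *Let $x\in\Psi$ and $z\in H$. The map $P$ is nonexpansive, and $x=Pz$ if and only if $z-x\in N_\Psi(x)$. Moreover [9], $\lambda\mapsto\lambda^{-1}\|x-P(x-\lambda z)\|$ is nonincreasing on $(0,\infty)$.*

A smooth quasimonotone map has a derivative that is positive semidefinite on the orthogonal complement of a nonzero value; see [8]. We need a quantitative two-point form of this fact.

**Lemma 2.3** *Let $M$ be quasimonotone and $L$-Lipschitz on a convex set $V$ with nonempty interior. Let $x,y\in V$, and let $\|M\|\ge\nu>0$ on the segment $[x,y]$. Put $K=4L/\nu$ and assume $K\|x-y\|\le1$. Then*
$$\langle Mx-My,x-y\rangle\ge-K\|x-y\|\,|\langle My,x-y\rangle|.\tag{2.2}$$
*If also $x,y\in\Psi$, $\tau>0$ and $a\in\tau My+N_\Psi(y)$, then*
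$$\langle\tau Mx-a,x-y\rangle\ge-K\|a\|\,\|x-y\|^2.\tag{2.3}$$

*Proof* Take $p\in\operatorname{int}V$ with $Mp\ne0$, and take $p'$ close to $p$. Put
$$e=Mp/\|Mp\|,\qquad\sigma=\langle e,p'-p\rangle,\qquad p''=p'-\sigma e.$$
Then $\langle Mp,p''-p\rangle=0$ and $\|p''-p\|\le\|p'-p\|$. Applying quasimonotonicity to $p$ and $p''+\lambda e$ and letting $\lambda\downarrow0$ gives $\langle Mp'',p''-p\rangle\ge0$. Hence
$$\begin{aligned}\langle Mp'-Mp,p'-p\rangle&\ge\langle Mp'-Mp'',p''-p\rangle+\sigma\langle Mp'-Mp,e\rangle\\&\ge-2L|\sigma|\,\|p'-p\|.\end{aligned}$$

Suppose first that $x,y\in\operatorname{int}V$. By the last estimate, the Lipschitz function $h(\lambda)=\langle M(y+\lambda(x-y)),x-y\rangle$ satisfies $h'\ge-k|h|$ almost everywhere on $[0,1]$, where $k=2L\|x-y\|/\nu\le\frac12$. Thus $u=(h(0)-h)_+$ satisfies $u'\le k(|h(0)|+u)$ almost everywhere. Gronwall's inequality gives
$$u(1)\le(e^k-1)|h(0)|\le2k|h(0)|,$$
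which is (2.2). For general $x,y$, move both points slightly towards an interior point of $V$ and pass to the limit.

For (2.3), let $\zeta=\langle a-\tau My,y-x\rangle\ge0$. Then $\tau|\langle My,x-y\rangle|\le\|a\|\|x-y\|+\zeta$. By (2.2), the left side of (2.3) is at least
$$\zeta-K\|x-y\|\big(\|a\|\|x-y\|+\zeta\big)\ge-K\|a\|\|x-y\|^2.\qquad\square$$

## 3 Main results

We work under the following assumptions.

- $(C_1)$ $f:\Psi\to H$ is a contraction with constant $c\in[0,1)$. We put $\gamma=1-c$.
- $(C_2)$ $S_D\neq\emptyset$.
- $(C_3)$ There is a convex set $U\supset\Psi$ with $\Psi\cap\operatorname{int}U\ne\emptyset$ such that $M$ is quasimonotone on $U$ and Lipschitz on bounded subsets of $U$.

One may take $U=H$, or $U=\Psi$ if $\Psi$ has interior points. By Banach's principle, $P_{S_D}f$ has a unique fixed point $g^*$.

**Algorithm 3.1**

**Initialization:** Choose $g_0\in\Psi$ and $\tau_0\in(0,1]$. Put $\tau=\tau_0$, $N_0=1728/\gamma^2$, $j=0$, and $b_k=8/(k+64)$ for $k\ge0$.

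**Step 1:** Set
$$g=x_0=g_j,\qquad\varepsilon=\frac{36}{\gamma N_j},\qquad\delta=32\tau\|Mg\|,\qquad k=0.$$

**Step 2:** Compute
$$t_k=(1-b_k)x_k+(b_k-\varepsilon)g+\varepsilon f(g),\qquad y_k=P(t_k-\tau Mx_k).$$

**Step 3:** Test whether
$$\tau\|Mx_k-My_k\|\le\tfrac12\|x_k-y_k\|\tag{3.1}$$
and, if $k\ge1$, whether
$$\|x_k-y_k\|\le b_k\delta.\tag{3.2}$$
If a test fails, halve $\tau$ and return to Step 1. Otherwise compute
$$x_{k+1}=P(t_k-\tau My_k).$$

**Step 4:** If
$$\|x_{k+1}-g\|\le\delta\quad\text{and}\quad4\varepsilon\big(\|g-f(g)\|+\delta\big)<b_{k+1}\delta,\tag{3.3}$$
increase $k$ by one and go to Step 2. Otherwise set $g_{j+1}=x_{k+1}$ and $N_{j+1}=N_j+k+1$, increase $j$ by one, and go to Step 1.

A *cycle* is the work between two visits to Step 1. It is *discarded* if a test fails and *completed* otherwise. We write $\hat g_m$ for the latest point $g_j$ available when $m$ evaluations of $M$ have been made.

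*Remark 3.2*

1. Steps 2–3 are anchored extragradient steps [19, 5] with an added viscosity term. Our residual estimate uses the three-point normal cone argument of [5] and treats the anchor as a Tikhonov term, as in [4, 6].
2. Restarting when the iterates leave a ball is used in nonconvex minimization [11]. Here the radius is proportional to $\|Mg\|$, which is the scale on which Lemma 2.3 applies.
3. Both $M$ and $f$ are evaluated only on $\Psi$. Unlike the method of [15], ours uses the constant $c$, makes two projections onto $\Psi$ per step, and has no inertial term. The numerical constants are not optimized.

We now fix notation. Put
$$\xi=f(g^*)-g^*,\qquad s(x)=\langle\xi,x-g^*\rangle.$$
Then $s\le0$ on $S_D$, so
$$s(x)\le\|\xi\|\operatorname{dist}(x,S_D).\tag{3.4}$$
Fix $D>0$ with $D\ge\max\{\|g_0-g^*\|,2\|\xi\|/\gamma\}$, and let
$$B=\{x\in\Psi:\|x-g^*\|\le D\},\qquad V=\{x\in U:\|x-g^*\|\le2D\}.$$
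The set $V$ is convex with nonempty interior. Let $L>0$ be a Lipschitz constant of $M$ on $V$. The rate will be governed by
$$\Gamma(t)=\sup\big\{s(x):x\in B,\ \ r(x)\le t\ \text{ or }\ \|Mx\|\,r(x)\le t\,s(x)\big\},\quad t>0.\tag{3.5}$$
This function is nondecreasing, and $0\le\Gamma\le\|\xi\|D$.

The letter $C$ denotes constants $\ge1$ that depend only on $\gamma,\tau_0,D,L$ and an upper bound for $\|Mg^*\|$.

Within a cycle we write
$$E=\|g-g^*\|^2,\quad X_k=\|x_k-g^*\|^2,\quad\rho_k=\|x_k-g\|,$$
$$\varphi=\varepsilon(g-f(g)),\qquad d_k=x_k-t_k=b_k(x_k-g)+\varphi.$$
By (3.3) and the choice of $N_0$, whenever Step 2 is executed with index $k$,
$$\rho_k\le\delta,\qquad\varepsilon\le\min\{\gamma/48,\ b_k/4\},\qquad\text{and, if }k\ge1,\quad\delta>0,\ \ \|\varphi\|\le b_k\delta/4.\tag{3.6}$$
In particular, a cycle has at most $2/\varepsilon\le N_j/18$ steps.

**Lemma 3.3** *Assume $(C_1)$–$(C_3)$. All points $g_j$ and $x_k$ lie in $B$. Whenever $x_{k+1}$ is computed,*
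$$X_{k+1}\le(1-b_k)X_k+\Big(b_k-\frac{\gamma\varepsilon}2\Big)E-\frac{b_k}4\rho_k^2+\varepsilon\big(2s(x_k)-\gamma X_k\big)+6\varepsilon^2\|\xi\|^2.\tag{3.7}$$

*Proof* We drop the index $k$ and write $x^+=x_{k+1}$. Lemma 2.2 and $\langle My,y-g^*\rangle\ge0$ give
$$\begin{aligned}\|x^+-g^*\|^2&\le\|t-g^*\|^2-\|t-x^+\|^2-2\tau\langle My,x^+-y\rangle\\&=\|t-g^*\|^2-\|t-y\|^2-\|y-x^+\|^2+2\langle t-\tau My-y,x^+-y\rangle.\end{aligned}$$
Since $t-\tau Mx-y\in N_\Psi(y)$, the last term is at most $2\tau\langle Mx-My,x^+-y\rangle$. By (3.1), this is at most $\frac14\|x-y\|^2+\|y-x^+\|^2$. Also $\|x-y\|^2\le2\|t-y\|^2+2\|d\|^2$. Therefore
$$\|x^+-g^*\|^2\le\|t-g^*\|^2+\tfrac12\|d\|^2=X-2\langle d,x-g^*\rangle+\tfrac32\|d\|^2.$$

We estimate the terms containing $d$. First, $2\langle x-g,x-g^*\rangle=\rho^2+X-E$. Next, the decomposition $f(g)-g=(f(g)-f(g^*))+\xi-(g-g^*)$ gives
$$2\langle f(g)-g,x-g^*\rangle\le c(E+X)+2s(x)-(E+X-\rho^2).$$
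The same decomposition gives $\|g-f(g)\|\le2\sqrt E+\|\xi\|$, so
$$\tfrac32\|d\|^2\le3b^2\rho^2+24\varepsilon^2E+6\varepsilon^2\|\xi\|^2.$$
By (3.6) and $b\le\frac18$, we have $24\varepsilon\le\gamma/2$ and $b-\varepsilon-3b^2\ge b/4$. This proves (3.7).

Finally, $2s(x)-\gamma X\le\|\xi\|^2/\gamma$. Hence the last two terms of (3.7) sum to at most $2\varepsilon\|\xi\|^2/\gamma\le\gamma\varepsilon D^2/2$. So $X_k,E\le D^2$ implies $X_{k+1}\le D^2$, and induction finishes the proof. $\square$

**Lemma 3.4** *Assume $(C_1)$–$(C_3)$. A cycle with $\tau L\le2^{-12}$ is not discarded. Hence*
$$\tau\ge\underline\tau:=\min\{\tau_0,2^{-13}/L\}$$
*throughout, and at most $J:=\log_2(\tau_0/\underline\tau)$ cycles are discarded.*

*Proof* By Lemma 3.3,
$$\|t_k-g^*\|\le(1-\varepsilon)D+\varepsilon(cD+\|\xi\|)\le D.$$
Since $g^*=P(g^*-\tau Mg^*)$, we get $\|y_k-g^*\|\le D+\tau LD\le2D$. Thus $y_k\in V$, and (3.1) holds.

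For a step with index $k$, put
$$v=x_k-y_k,\qquad w=x_k-x_{k+1},\qquad q=\tau(Mx_{k+1}-My_k).$$
Nonexpansiveness of $P$ and the Lipschitz bound give
$$\|v-w\|\le\tfrac12\|v\|,\qquad\|q\|\le\tfrac12\|v-w\|.\tag{3.8}$$
Define
$$a_{k+1}=w+q-d_k,\qquad e_{k+1}=a_{k+1}+d_{k+1}.$$
Then $a_{k+1}-\tau Mx_{k+1}=t_k-\tau My_k-x_{k+1}\in N_\Psi(x_{k+1})$. For $k\ge1$ we therefore have
$$x_k=P(x_k+a_k-\tau Mx_k),\qquad y_k=P(x_k-d_k-\tau Mx_k),$$
so $\|x_k-y_k\|\le\|e_k\|$. It remains to prove that
$$\|e_k\|\le b_k\delta\tag{3.9}$$
whenever Step 2 is reached with an index $k\ge1$.

Suppose index $1$ is reached. Then $\|\varphi\|\le\delta/32$, so in the step with index $0$,
$$\|v\|\le\tau\|Mg\|+\|\varphi\|\le\delta/16.$$
Since $e_1=(1-b_1)w+q$, (3.8) gives $\|e_1\|\le\frac74\|v\|\le7\delta/64\le b_1\delta$.

Now assume (3.9) for some $k\ge1$, and suppose index $k+1$ is reached. Write $b=b_k$, $d=d_k$, $e=e_k$ and $x=x_k$. By (3.6) and (3.8),
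$$\|d\|\le2b\delta,\qquad\|w\|\le\tfrac32b\delta,\qquad\|a_{k+1}\|\le4b\delta.$$
The segment $[x_k,x_{k+1}]$ lies within distance $\delta$ of $g$. On it, $\|M\|\ge\|Mg\|-L\delta\ge\|Mg\|/2>0$. Lemma 2.3 applies with
$$K=\frac{8L}{\|Mg\|}=\frac{256\tau L}\delta\le\frac1{16\delta}$$
and yields
$$\langle\tau Mx-a_{k+1},w\rangle\ge-\tfrac b4\|w\|^2.$$
The normal cones at $x_k$ and $y_k$ give
$$\langle a_k-\tau Mx,v\rangle\ge0,\qquad\langle v-d-\tau Mx,w-v\rangle\ge0.$$
When these three inequalities are added, the terms in $Mx$ cancel, and we obtain
$$\langle w+q,w\rangle\le\langle e,v\rangle+\langle v,w-v\rangle+\tfrac b4\|w\|^2.$$
Equivalently,
$$\|w+q\|^2\le\|e\|^2-\|e-v\|^2-\|v-w\|^2+\|q\|^2+\tfrac b2\|w\|^2.$$

Put $e'=w+q-bw$. Then $\|e'\|^2\le\|w+q\|^2-(2b-2b^2)\|w\|^2+\|q\|^2$. Using (3.8) and $b\le\frac18$, we get
$$\|e'\|^2\le\|e\|^2-\Big(\|e-v\|^2+\tfrac12\|v-w\|^2+b\|w\|^2\Big).$$
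Since $e=(e-v)+(v-w)+w$, the Cauchy–Schwarz inequality shows that the bracket is at least $\|e\|^2/(3+1/b)\ge\frac b2\|e\|^2$. Thus $\|e'\|\le(1-b/4)\|e\|$.

Finally, $e_{k+1}=e'-(b-b_{k+1})(x_{k+1}-g)$ and $b-b_{k+1}=bb_{k+1}/8$. Hence
$$\|e_{k+1}\|\le b_{k+1}\delta\Big[\Big(1-\frac b4\Big)\Big(1+\frac b8\Big)+\frac b8\Big]\le b_{k+1}\delta.\qquad\square$$

**Lemma 3.5** *Assume $(C_1)$–$(C_3)$, and let $\Omega\ge\Gamma$ be a modulus. A completed cycle of $\ell$ steps satisfies*
$$\|g_{j+1}-g^*\|^2\le\Big(1-\frac{\gamma\varepsilon\ell}{18}\Big)\|g_j-g^*\|^2+C\varepsilon\ell\,\Omega(\varepsilon).\tag{3.10}$$

*Proof* For $0\le k<\ell$, let $\pi_k=\prod_{i=k+1}^{\ell-1}(1-b_i)$. Then
$$\sum_k\pi_kb_k\le1,\qquad\ell/9\le\sum_k\pi_k\le\ell.$$
The first sum telescopes. The lower bound on the second follows by induction on $\ell$, because $\ell b_\ell\le8$. Iterating (3.7) from $X_0=E$ gives
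$$X_\ell\le\Big(1-\frac{\gamma\varepsilon\ell}{18}\Big)E+R+6\varepsilon^2\ell\|\xi\|^2,$$
where
$$R=2\varepsilon\sum_k\pi_ks(x_k)-\frac14\sum_k\pi_kb_k\rho_k^2.$$
As $\varepsilon\le\Omega(\varepsilon)$, it suffices to show that $R\le C\varepsilon\ell\,\Omega(\varepsilon)$.

For $1\le k<\ell$, (3.2) and (3.6) give
$$\|x_k-P(x_k-\tau Mx_k)\|\le\|x_k-y_k\|+\|d_k\|\le3b_k\delta.$$
Also $r(x_0)\le\|Mg\|=\delta/(32\tau)$. By Lemma 2.2 and $\tau\le1$, for all $0\le k<\ell$,
$$r(x_k)\le C_1b_k\delta,\qquad\|Mx_k\|\le C_2\delta,\tag{3.11}$$
where $C_1=3/\underline\tau$ and $C_2=1/\underline\tau+L$. We distinguish two cases, according to how the cycle ended.

*Case I:* $4\varepsilon(\|g-f(g)\|+\delta)\ge b_\ell\delta$.

Since $\|g-f(g)\|\le3D$ and $\delta\le32(\|Mg^*\|+LD)$, we have $b_\ell\delta\le C\varepsilon$. So $r(x_k)\le C\varepsilon b_k/b_\ell$. By (3.5) and (2.1),
$$s(x_k)\le C(b_k/b_\ell)\,\Omega(\varepsilon).$$
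Using $\sum_k\pi_kb_k\le1$ and $1/b_\ell\le9\ell$, we get $R\le C\varepsilon\ell\,\Omega(\varepsilon)$.

*Case II:* $4\varepsilon(\|g-f(g)\|+\delta)<b_\ell\delta$.

Then $\rho_\ell>\delta>0$ and $\|\varphi\|\le\delta/32$. Hence $\|x_0-y_0\|\le\delta/16\le b_0\delta$. Together with (3.1) and (3.2), this gives
$$\|x_{k+1}-x_k\|\le\tfrac32b_k\delta\le\tfrac3{16}\delta,\quad0\le k<\ell.$$
Let $i$ be the last index with $\rho_i\le\delta/2$. Then $\rho_{i+1}\le\frac{11}{16}\delta$, so $\sum_{k=i+1}^{\ell-1}b_k\ge\frac5{24}$. Consequently,
$$\frac14\sum_k\pi_kb_k\rho_k^2\ge\frac{\delta^2}{16}\Big(1-\prod_{k=i+1}^{\ell-1}(1-b_k)\Big)\ge\frac{\delta^2}{16}\big(1-e^{-5/24}\big)\ge\frac{\delta^2}{96}.$$

By (3.5), every $x\in B$ and $t>0$ satisfy
$$s(x)\le\Omega(t)+\|Mx\|\,r(x)/t.$$
Take $t=\Lambda\varepsilon$ with $\Lambda=192C_1C_2$. Then (3.11) and (2.1) give
$$2\varepsilon\sum_k\pi_ks(x_k)\le2\Lambda\varepsilon\ell\,\Omega(\varepsilon)+\frac{\delta^2}{96}.$$
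Hence $R\le2\Lambda\varepsilon\ell\,\Omega(\varepsilon)$. $\square$

We can now prove the main theorem.

**Theorem 3.6** *Assume $(C_1)$–$(C_3)$. Algorithm 3.1 generates an infinite sequence $\{g_j\}$. For every modulus $\Omega$ with $\Omega\ge\Gamma$ on $(0,\infty)$,*
$$\|\hat g_m-g^*\|^2\le C\,\Omega(1/m),\quad m\ge1.\tag{3.12}$$
*The constant $C$ depends only on $\gamma,\tau_0,D,L$ and an upper bound for $\|Mg^*\|$. In particular, it is independent of $\Omega$.*

*Proof* Every cycle is finite and at most $J$ cycles are discarded, so $\{g_j\}$ is infinite.

*Claim a:* $E_j:=\|g_j-g^*\|^2\le C\,\Omega(1/N_j)$ for all $j$.

Put $\lambda_j=(N_{j+1}-N_j)/N_j\le1/18$. By (3.10), the choice of $\varepsilon$ and (2.1), there is a constant $C_3$ with
$$E_{j+1}\le(1-2\lambda_j)E_j+C_3\lambda_j\Omega(1/N_j).$$
Let $C_4=\max\{C_3,D^2N_0\}$. Then $E_0\le C_4/N_0\le C_4\Omega(1/N_0)$. If $E_j\le C_4\Omega(1/N_j)$, then by (2.1),
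$$E_{j+1}\le C_4(1-\lambda_j)\Omega(1/N_j)\le\frac{C_4\,\Omega(1/N_j)}{1+\lambda_j}\le C_4\Omega(1/N_{j+1}).$$

*Claim b:* If $\hat g_m=g_j$ is the latest point, then $m\le(J+3)N_j$.

Each step uses at most two evaluations of $M$. The cycles completed so far contain $N_j-N_0$ steps. The discarded cycles and the current cycle together contain at most $(J+1)N_j/18$ steps. This proves the claim.

The two claims and (2.1) give (3.12). $\square$

For convergence, we add one assumption about the zeros of $M$.

- $(C_4)$ If $x_n\in\Psi$, $x_n\rightharpoonup p$ and $Mx_n\to0$, then $p\in S_D$.

It holds vacuously when $M$ is sequentially weakly continuous and nowhere zero on $\Psi$, as in [15].

**Corollary 3.7** *Under $(C_1)$–$(C_4)$, there is a modulus $\Omega\ge\Gamma$ with $\Omega(t)\to0$ as $t\downarrow0$. Hence $g_j\to g^*$ strongly, at the rate (3.12).*

*Proof* Suppose that $\Gamma(t)\not\to0$ as $t\downarrow0$. Since $r(x)\le\|Mx\|$, there are $x_n\in B$ with $r(x_n)\to0$ and $\inf_ns(x_n)>0$. We may assume $x_n\rightharpoonup p\in\Psi$, so $s(p)>0$. We show that $p\in S_D$, which contradicts $s\le0$ on $S_D$.

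If $Mx_n\to0$ along a subsequence, this follows from $(C_4)$. Otherwise we may assume $\inf_n\|Mx_n\|>0$, and we use the usual perturbation argument (cf. [12, 15]).

Fix $h\in\Psi\cap\operatorname{int}U$. By Lemma 2.2 and $r(x_n)\to0$, there are $\sigma_n\to0$ with $\langle Mx_n,h-x_n\rangle+\sigma_n>0$. The points
$$h_n=h+\sigma_nMx_n/\|Mx_n\|^2$$
converge to $h$ and satisfy $\langle Mx_n,h_n-x_n\rangle>0$. Thus $\langle Mh_n,h_n-x_n\rangle\ge0$ for large $n$, and so $\langle Mh,h-p\rangle\ge0$. Such points $h$ are dense in $\Psi$, hence $p\in S_D$.

Therefore $\Gamma(t)\to0$, and we may take
$$\Omega(t)=t+\inf_{\sigma>0}\big\{\Gamma(\sigma)+\|\xi\|Dt/\sigma\big\}.\qquad\square$$

**Corollary 3.8** *Assume $(C_1)$–$(C_3)$.*

*(a) Let $\omega$ be a modulus and $\mu>0$, and suppose that*
$$\operatorname{dist}(x,S_D)\le\omega(r(x)),\qquad\|Mx\|\ge\mu\operatorname{dist}(x,S_D),\qquad\forall x\in B.\tag{3.13}$$
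*Then $\|\hat g_m-g^*\|\le C'\sqrt{\omega(1/m)}$, where $C'$ depends only on $\mu$ and the data in Theorem 3.6.*

*(b) If (1.2) holds on $B$, with $0<\theta\le1$ and $1\le\alpha\le1/\theta$, then*
$$\|\hat g_m-g^*\|=O\big(m^{-\theta/(2+2\theta(\alpha-1))}\big).$$

*Proof* Let $x$ be admissible in (3.5) with $s(x)>0$, and put $d=\operatorname{dist}(x,S_D)$. By (3.4), $d>0$, and either $r(x)\le t$ or $\|Mx\|r(x)\le t\|\xi\|d$.

(a) In both cases $r(x)\le\lambda t$, where $\lambda=\max\{1,\|\xi\|/\mu\}$. Hence $\Gamma(t)\le\lambda\|\xi\|\omega(t)$. Apply Theorem 3.6 with $\Omega=\max\{1,\lambda\|\xi\|\}\,\omega$.

(b) Put $\beta=(1/\theta+\alpha-1)^{-1}\le\theta$. In the first case $d\le\kappa t^\theta$. In the second case $\mu\kappa^{-1/\theta}d^{1/\beta}\le t\|\xi\|$. Since $\Gamma$ is bounded, there is a constant $A$ with $\Gamma(t)\le At^\beta$ for all $t>0$. Apply Theorem 3.6 with $\Omega(t)=t+At^\beta$. $\square$

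*Remark 3.9* The growth condition in (3.13) holds with $\mu=\nu/D$ whenever $\|M\|\ge\nu>0$ on $B$. Under the assumptions of [15], such a $\nu$ exists, because $B$ is weakly compact and $\|M(\cdot)\|$ is sequentially weakly lower semicontinuous.

We now show that the order in Corollary 3.8(a) cannot be improved. A *method* knows $\Psi$ and $f$, evaluates $M$ at $m$ adaptively chosen points of $H$, and returns a point of $H$. It may be randomized, with measurable rules. Hiding orthonormal directions from a method is a classical device of Nemirovsky and Yudin [14].

**Theorem 3.10** *Let $H$ be infinite dimensional, and let $e,e_0$ be orthonormal. Put*
$$\Psi=\{x:0\le\langle x,e\rangle\le1\},\qquad f\equiv e_0.$$
*Let $\omega_0$ be concave and nondecreasing on $[0,\infty)$, with $\omega_0(0)=0$ and $\omega_0(1)=1$. For every $m\ge1$ and every method, there is $M:H\to H$ such that:*

1. *$M$ is monotone, $3$-Lipschitz and sequentially weakly continuous, and $\|M\|\ge1$;*
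2. *$0\in S_D$, $\|Mg^*\|=1$, and $\operatorname{dist}(x,S_D)\le r(x)+\omega_0(r(x))$ on $\Psi$;*
3. *with probability at least $\frac12$, the output is at distance at least $\frac1{12}\sqrt{\omega_0(1/m)}$ from $g^*$.*

*Proof* Put
$$N=2m,\qquad\eta=\tfrac12\omega_0(1/N),\qquad\beta=(2N\eta)^{-1/2},\qquad\sigma=\frac{\beta\eta}{2N}.$$
Then $\eta\le\frac12$, and $\beta\le1$ by concavity. Let $v_1,\dots,v_N$ be orthonormal and orthogonal to $e$ and $e_0$; they are chosen in Claim c. For $x\in H$, write $t=\langle x,e_0\rangle$ and $u_j=\langle x,v_j\rangle$. Define
$$z_j=\beta t-u_j-j\sigma,\qquad Z_0=0,\qquad Z_j=\max\{Z_{j-1},z_j\},\qquad w_j=Z_j-Z_{j-1}.$$
Let $Q=\{x:t\le\eta,\ u_j\ge-\sigma\text{ for all }j\}$, and set
$$G_1x=\beta Z_Ne_0-\sum_jw_jv_j,\qquad G=I-P_Q+G_1,\qquad Mx=e+Gx.$$
Explicitly,
$$Gx=\big((t-\eta)_++\beta Z_N\big)e_0-\sum_j\big((-u_j-\sigma)_++w_j\big)v_j.\tag{3.14}$$

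*Claim a: assertion 1 holds.*

Let $\Delta$ denote the difference of the values at two points. We have $w_j\ge0$, $z_j\le Z_j$ and $w_j(z_j-Z_j)=0$. Hence $\Delta w_j(\Delta z_j-\Delta Z_j)\ge0$, and
$$\begin{aligned}\langle\Delta G_1,\Delta x\rangle&=\sum_j\Delta w_j\Delta z_j\ge\sum_j\Delta w_j\Delta Z_j\\&=\tfrac12(\Delta Z_N)^2+\tfrac12\sum_j(\Delta w_j)^2\ge\tfrac12\|\Delta G_1\|^2.\end{aligned}$$
So $G_1$ is monotone and $2$-Lipschitz, while $I-P_Q$ is monotone and $1$-Lipschitz. Moreover, $G$ is a continuous function of finitely many coordinates, and $Gx\perp e$. This proves the claim.

*Claim b: assertion 2 holds, and $\langle g^*,v_j\rangle\ge\beta\eta/2$ for all $j$.*

For $x\in\Psi$ we have $r(x)^2=\langle x,e\rangle^2+\|Gx\|^2$. By (3.14), $\|Gx\|\ge\max\{\operatorname{dist}(x,Q),\beta Z_N\}$. Since $M$ is monotone, it follows that
$$S_D=S=\{x\in Q:\langle x,e\rangle=0,\ Z_N=0\}.$$
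This set contains $0$, and $M=e$ on it.

Given $x\in\Psi$, project it onto $Q$ and remove its $e$-component. This moves $x$ by at most $r(x)$ and increases no $z_j$. Next, decrease the resulting coordinate $t$ by $\min\{t_+,Z_N/\beta\}$. The new point lies in $S_D$, since every point of $Q$ with $t\le0$ has $Z_N=0$. The second move has length at most
$$\min\{\eta,r(x)/\beta^2\}\le\omega_0(1/N)\min\{1,Nr(x)\}\le\omega_0(r(x)).$$
This proves the error bound.

The point $g^*=P_{S_D}e_0$ has $u_j=(\beta t-j\sigma)_+$, where $t\le\eta$ minimizes
$$(1-t)^2+\sum_j(\beta t-j\sigma)_+^2.$$
For $t<\eta$, the derivative of this function is less than $-2(1-\eta)+2N\beta^2\eta=2\eta-1\le0$. Thus $t=\eta$ and $u_j=\beta\eta-j\sigma\ge\beta\eta/2$.

*Claim c: the $v_j$ can be chosen so that assertion 3 holds.*

Let $M_i$ be defined like $M$, with the same $\eta,\beta,\sigma$, but using only $v_1,\dots,v_i$. Consider the run in which the $i$th query $p_i$ receives the answer $M_ip_i$, and call its output $p_{m+1}$. Then $p_i$ depends only on $v_1,\dots,v_{i-1}$ and the random seed.

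An infinite orthonormal sequence tends weakly to zero. By dominated convergence, we can therefore choose $v_1,\dots,v_N$ successively from such a sequence in $\{e,e_0\}^\perp$ so that, for each $j$,
$$\mathbb P\big(|\langle p_i,v_j\rangle|>\sigma/3\text{ for some }i\le\min\{j,m+1\}\big)\le\frac1{2N}.$$
With probability at least $\frac12$, none of these events occurs. In that case, at $p_i$ with $i\le m$, we have $z_j<z_i$ and $u_j>-\sigma$ for all $j>i$. Hence $Mp_i=M_ip_i$, and the run coincides with the true run on $M$.

For $j>m$ we also have $|\langle p_{m+1},v_j\rangle|\le\sigma/3\le\beta\eta/6$. By Claim b,
$$\|p_{m+1}-g^*\|^2\ge m\Big(\frac{\beta\eta}3\Big)^2=\frac{\omega_0(1/(2m))}{72}\ge\frac{\omega_0(1/m)}{144}.\qquad\square$$

For all these problems, with $g_0=0$, one may take $\gamma=1$, $D=2$, $L=3$, $\mu=\frac12$ and $\omega(t)=t+\omega_0(t)$. Since $\omega(1/m)\le2\omega_0(1/m)$, Corollary 3.8(a) and Theorem 3.10 match up to a constant factor that is independent of $m$ and $\omega_0$.

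## 4 Applications

### 4.1 Semialgebraic problems

Let $H=\mathbb R^d$, let $(C_1)$–$(C_3)$ hold, and let $\Psi$ and $M$ be semialgebraic, with $M$ nowhere zero on $\Psi$. The perturbation argument of Corollary 3.7, applied to constant sequences, shows that $S=S_D$.

On the compact set $B$, the functions $r$ and $\operatorname{dist}(\cdot,S_D)$ are continuous and semialgebraic and have the same zeros. The Łojasiewicz inequality [3, Corollary 2.6.7] then gives $\kappa>0$ and $\theta\in(0,1]$ with $\operatorname{dist}(x,S_D)\le\kappa r(x)^\theta$ on $B$. By Remark 3.9 and Corollary 3.8,
$$\|\hat g_m-g^*\|=O(m^{-\theta/2}),$$
although $\theta$ is not known to the algorithm.

### 4.2 A degenerate complementarity problem

*Example 4.1* Let $p\ge3$ be odd, let $\Psi=\mathbb R_+^2\times\mathbb R$, and let
$$Mx=(2+\sin x_3)\,(x_1^p-x_2,\ x_1,\ 0).$$
This is a positive multiple of a monotone map, so it is quasimonotone on $\mathbb R^3$. It is not monotone: at $(1,0,0)$, the quadratic form of its Jacobian is negative in the direction $(0,1,-1)$.

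We have $S_D=\{(0,0)\}\times\mathbb R$, and $M$ vanishes on this set. Thus [15, Theorem 3.6] does not apply. Since
$$\|Mx\|\ge\max\{x_1,|x_1^p-x_2|\},$$
the growth condition in (1.2) holds on bounded sets with $\alpha=1$.

Write $r=r(x)$. Then $r\ge\min\{x_1,x_2\}$ and $r\ge|\min\{x_1,(Mx)_1\}|$. If $x_1\le r$, these inequalities give $x_2\le x_1^p+r$. If $x_1>r$, they give $x_2\le r$ and $x_1^p\le2r$. So the error bound holds on bounded sets with $\theta=1/p$. The points $(x_1,0,0)$ show that no larger exponent works near the origin.

For every contraction $f$, Corollary 3.8 gives $\|\hat g_m-g^*\|=O(m^{-1/(2p)})$. Using only the error bound, that is, taking $\alpha=1/\theta$, would give $O(m^{-1/(4p-2)})$.

## 5 Conclusion

Under $(C_1)$–$(C_3)$, we bounded the distance from the iterates of a restarted extragradient algorithm to the viscosity solution of a quasimonotone variational inequality. With $(C_4)$, the bound yields the conclusion of [15, Theorem 3.6] for the new algorithm, under weaker assumptions on the operator and with a rate.

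Under an error bound with modulus $\omega$ and linear growth of the operator, the error is $O(\sqrt{\omega(1/m)})$. This is the best worst-case order in infinite dimensions, and the operator is allowed to vanish on the solution set. We have not proved that the exponents in Corollary 3.8(b) are optimal for $\alpha>1$, and we report no numerical experiments.
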